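# The Easiest Lake to Guard in the Lady in the Lake Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lady in the Lake scenario concerns a swimmer, $L$, who tries to land as far as possible from a faster runner, $M$, confined to the shore. For a circular lake the solution is classical, and $L$ escapes exactly when $M$ is less than $4.6033\ldots$ times as fast as she is. This paper shows that the classical solution is the sharp bound for all lakes. In any planar lake bounded by a rectifiable Jordan curve, convex or not, $L$ can secure at least the separation she obtains in a disk with the same shore length. The disk is the only extremal lake, except at a countable dense set of speeds where certain billiard tables of Gutkin tie with it. By Lindemann's theorem, the critical speed is not among the exceptions. Every noncircular lake therefore needs a strictly faster guard than the disk does. This is a planar phenomenon: in each dimension $n\ge3$, there are smooth convex bodies arbitrarily close to the ball that are easier to guard.

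## 1 Introduction

A Lady, $L$, swims in a lake at speed $\mu<1$, while a Man, $M$, runs along its shore at speed $1$. She wants to be far from him when she lands, and he wants to be close.

The circular version was posed by Guy in 1961 (see [1] for the history) and popularized by Gardner [2]. Breakwell [3] and Başar and Olsder [4] solved it as a differential game. In the unit disk, the separation that $L$ can guarantee from every initial state is

$$\theta_T(\mu)=\pi+\varphi-\tan\varphi,\qquad \varphi=\cos^{-1}\mu, \tag{1}$$

provided that $\mu\ge\mu_{\rm crit}\approx0.21723$, the zero of $\theta_T$. Von Moll and Pachter [5] completed this solution with the min-max time paths to the antipodal point, from which $L$ begins her final run. Mora et al. [6] allowed $M$ a capture radius. These analyses use rotational symmetry to reduce the game to two states.

Abel et al. [1] studied other shapes through the *critical speed ratio*, the least speed advantage with which $M$ prevents escape. They proved that it is $1/\mu_{\rm crit}\approx4.603$ for the disk, about $5.789$ for the square, and about $7.405$ for the equilateral triangle. For a general lake, they bounded it below by the largest ratio of running distance to swimming distance between two shore points. That bound is only $\pi/2$ for the disk, so it leaves room for lakes that are much easier to guard. Three questions arise:

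1. Can any shape of lake hold $L$ below the classical value (1)?
2. If not, is the disk the only best shape for $M$?
3. Is the ball the best shape in higher dimensions?

This paper answers all three. No planar lake does better than the disk, and we determine exactly the speeds at which another lake does equally well (Theorem 1). The disk is the unique minimizer of the critical speed ratio (Theorem 2). In dimension three and higher, the ball is not even a local minimizer (Theorem 3).

The method avoids solving the Hamilton-Jacobi-Isaacs equation. A chord is swept slowly across the lake, and $L$ stays on it at a position determined by that of $M$. This develops the "axially progressing, laterally opposing" strategies of [1], in which the escaper responds linearly to the pursuer while drifting in another direction. The payoff of a sweep is controlled by a capillary energy of its chords (see [7] for min-max theory of such energies). A good sweep is then found by averaging over directions, as in Cauchy's perimeter formula.

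The noncircular extremal curves, and the Fourier condition describing them, are due to Gutkin [8]. They also occur as equality cases of an isoperimetric inequality for a different quantity, Mather's $\beta$-function of a billiard table [9]. In higher dimensions we exploit the freedom to choose among great circles through antipodal points, an idea used by Balacheff, Croke and Katz [10] to decrease the diameter of a sphere.

Section 2 formulates the game for a general shore. Section 3 treats planar lakes, Section 4 treats higher dimensions, and Section 5 concludes.

## 2 The Lady in the Lake Scenario for a General Shore

A *lake* is a compact set $\Omega\subset\mathbb R^2$ bounded by a rectifiable Jordan curve. We scale space and time so that the shore has length $2\pi$, and let $\gamma:\mathbb R\to\partial\Omega$ be a $2\pi$-periodic parametrization by arc length. Let $d(x,y)$ be the length of the shortest path from $x$ to $y$ within $\Omega$.

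At time $t$, $M$ is at $\gamma(m(t))$, where $m$ is a real $1$-Lipschitz function. $L$ is at $x(t)\in\Omega$, and her speed is at most $\mu$. When she is at a shore point $\gamma(s)$, she may land and receive the payoff

$$\operatorname{dist}\big(s-m(t),\,2\pi\mathbb Z\big).$$

She receives $0$ if she never lands.

We give $L$ no knowledge of $M$'s current control. She chooses a sampling period $\Delta>0$ and observes his position at the times $0,\Delta,2\Delta,\dots$. After each observation she commits to her motion for the next period. Such a strategy has a well-defined outcome against every nonanticipative strategy of $M$.

Let $V(\Omega,\mu)$ be the supremum of the payoffs that $L$ can guarantee from every initial state and against every path of $M$. It is nondecreasing in $\mu$. The critical speed is

$$\mu_c(\Omega)=\inf\{\mu: V(\Omega,\mu)>0\},$$

and the critical speed ratio is $1/\mu_c(\Omega)$.

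*Remark 1.* For a convex lake, nothing changes if $L$ starts in the interior and the game ends at her first contact with the shore, as in [4, 5]. She contracts her planned motion slightly toward an interior point and finishes with a short straight swim.

We use three published geometric facts.

- **(F1)** The space $(\Omega,d)$ is a complete CAT(0) space [11]. In particular, its geodesics are unique and vary continuously with their endpoints [12].
- **(F2)** CAT(0) spaces satisfy Ptolemy's inequality [13]. For any four points with mutual distances $d_{ij}$, we have $d_{13}d_{24}\le d_{12}d_{34}+d_{23}d_{14}$.
- **(F3)** For a closed rectifiable curve in a complete CAT(0) space, there are a compact convex set $D\subset\mathbb R^2$ and a $1$-Lipschitz map from $D$ into the space that carries the boundary curve of $D$ onto the given curve, preserving arc length. This is Reshetnyak's majorization theorem [14].

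Fix such a set $D$ for the shore, and let $c$ be the corresponding unit-speed parametrization of its boundary. Then

$$d(\gamma(a),\gamma(b))\le|c(a)-c(b)|\qquad\text{for all }a,b. \tag{2}$$

Since $\gamma$ is injective modulo $2\pi$, so is $c$, and hence $D$ has nonempty interior. After a reflection, $c$ runs counterclockwise. For a convex lake one may take $D=\Omega$.

## 3 Guaranteed Separation in Planar Lakes

### 3.1 Sweeping Strategy for $L$

For $a\le b\le a+2\pi$, define

$$h(a,b)=\frac1\mu\,d(\gamma(a),\gamma(b))-(b-a).$$

A *sweep* is a continuous family $(a(\tau),b(\tau))$, $0\le\tau\le1$, of such pairs with $b(0)=a(0)+2\pi$ and $b(1)=a(1)$. Its *height* is the maximum of $h$ along it, which is nonnegative because $h(a,a)=0$. Let $w(\Omega,\mu)$ be the infimum of the heights of all sweeps.

**Proposition 1.** *For every lake, $V(\Omega,\mu)\ge\pi-\tfrac12w(\Omega,\mu)$.*

*Proof.* Suppose that $\eta>0$ and that some sweep has height less than $2\pi-2\eta$. In particular $\eta<\pi$. It suffices to show that $V\ge\eta$.

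Define the interval

$$I(\tau)=\big[a(\tau)+\eta,\ b(\tau)+2\pi-\eta\big].$$

Let $\Psi(\tau,\cdot)$ map $I(\tau)$ at constant speed onto the geodesic from $\gamma(a(\tau))$ to $\gamma(b(\tau))$. Extend it to $\mathbb R$ by making it constant on each side of $I(\tau)$. By (F1), $\Psi$ is uniformly continuous. The assumption on the height says that

$$\frac{d(\gamma(a),\gamma(b))}{b-a+2\pi-2\eta}<\mu$$

throughout the sweep. By compactness, there is a $\mu'<\mu$ such that every $\Psi(\tau,\cdot)$ is $\mu'$-Lipschitz.

Fix $\Delta>0$. Choose $N$ so large that changing $\tau$ by $1/N$ changes $a$ and $b$ by at most $\Delta$, and moves $\Psi$ by at most $(\mu-\mu')\Delta$. Put $\tau_i=i/N$.

The map $\Psi(0,\cdot)$ has the constant value $\gamma(a(0))$. $L$ first swims to this point and resets the clock at a sampling time. The interval $I(0)$ has length $4\pi-2\eta>2\pi$, so she can choose the real representative of $M$'s position with $m(0)\in I(0)$. Write $m_i=m(i\Delta)$.

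She waits for one period. For $i\ge1$, during $[i\Delta,(i+1)\Delta]$, she swims from $\Psi(\tau_{i-1},m_{i-1})$ to $\Psi(\tau_i,m_i)$. This is feasible, since the distance is at most $\mu'\Delta+(\mu-\mu')\Delta=\mu\Delta$.

Let $i\le N$ be the first index with $m_i\notin I(\tau_i)$, or let $i=N$ if there is none. Then $\Psi(\tau_i,m_i)$ is on the shore, and she lands there at time $(i+1)\Delta$. There are three cases.

- If $m_i$ lies below $I(\tau_i)$, it is within $2\Delta$ of $a(\tau_i)+\eta$, and she lands at $\gamma(a(\tau_i))$.
- If $m_i$ lies above $I(\tau_i)$, it is within $2\Delta$ of $b(\tau_i)+2\pi-\eta$, and she lands at $\gamma(b(\tau_i))$.
- Otherwise $m_N\in[a(1)+\eta,\ a(1)+2\pi-\eta]$, and she lands at $\gamma(a(1))$.

$M$ moves at most $\Delta$ in the final period, so the payoff is at least $\eta-3\Delta$ in each case. Since $\Delta$ is arbitrary, $V\ge\eta$. ∎

*Remark 2.* When the disk is swept by parallel chords, $h$ is largest on a chord tangent to the circle of radius $\mu$. There, $\Psi$ places $L$ at the point of tangency exactly when $M$ is opposite her. This is the antipodal point of [5], and the two halves of the chord are the classical escape paths.

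### 3.2 Choice of the Sweep

Put $e(\alpha)=(\cos\alpha,\sin\alpha)$, and write $c'(s)=e(\vartheta(s))$ almost everywhere. Define

$$k(u)=\max\Big\{\frac{\cos u}{\mu}-1,\ 0\Big\},\qquad G(\alpha)=\int_0^{2\pi}k(\vartheta(s)-\alpha)\,ds .$$

The function $G$ is continuous.

**Lemma 1.** *For every lake and every $\mu\in(0,1)$,*

$$w(\Omega,\mu)\le\min_\alpha G(\alpha)\le\frac1{2\pi}\int_0^{2\pi}G(\alpha)\,d\alpha=2\pi-2\theta_T(\mu). \tag{3}$$

*Proof.* Fix $\alpha$ and rotate the plane so that $e(\alpha)$ points to the right. Start with $b=a+2\pi$ and with $c(a)=c(b)$ at a highest point of $D$. Move $c(a)$ to the left end of the top face and $c(b)$ to its right end. Lower them along the left and right sides of $D$, keeping them at equal heights. Finally, bring them together on the bottom face. Either face may be a single point.

This defines a sweep along which $c(b)-c(a)$ is a nonnegative multiple of $e(\alpha)$. By (2),

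$$h(a,b)\le\frac{\langle c(b)-c(a),e(\alpha)\rangle}{\mu}-(b-a)=\int_a^b\Big(\frac{\cos(\vartheta(s)-\alpha)}{\mu}-1\Big)ds\le G(\alpha).$$

This proves the first inequality. By Fubini's theorem, the mean of $G$ is

$$\int_{-\varphi}^{\varphi}\Big(\frac{\cos u}{\mu}-1\Big)du=2(\tan\varphi-\varphi)=2\pi-2\theta_T(\mu).\qquad∎$$

Proposition 1 and Lemma 1 give $V\ge\theta_T$ for every lake. We next determine when equality is possible.

### 3.3 Exceptional Speeds

For integers $j\ge2$, integration by parts gives

$$\hat k_j:=\int_{-\pi}^{\pi}k(u)\cos ju\,du=\frac2{j\mu}\int_0^\varphi\sin u\,\sin ju\,du=\frac{(j+1)\sin(j-1)\varphi-(j-1)\sin(j+1)\varphi}{\mu j(j^2-1)}. \tag{4}$$

Call $\mu$ *exceptional* if $\hat k_j=0$ for some $j\ge2$. This is equivalent to Gutkin's equation

$$\tan j\varphi=j\tan\varphi .$$

The solutions, over all $j\ge2$, form a countable dense subset of $(0,\pi/2)$ [8]. For example, $j=4$ gives $\mu=1/\sqrt6$.

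**Lemma 2.** *If $\mu$ is not exceptional and $\Omega$ is not a disk, then $w(\Omega,\mu)<2\pi-2\theta_T(\mu)$.*

*Proof.* Suppose that $\mu$ is not exceptional and that $w=2\pi-2\theta_T$. We show that $\Omega$ is a disk.

By (3), $G$ is constant. Hence, for $j\ge2$,

$$0=\int_0^{2\pi}G(\alpha)\exp(\mathrm ij\alpha)\,d\alpha=\hat k_j\int_0^{2\pi}\exp(\mathrm ij\vartheta(s))\,ds .$$

The last integral therefore vanishes for all $j\ge2$. It also vanishes for $j=1$, because $c$ is closed. Thus arc length on $\partial D$ is uniformly distributed over tangent directions. This distribution determines a planar convex body up to translation, so $D$ is a unit disk. Now (2) reads

$$d(\gamma(s),\gamma(s+\lambda))\le2\sin(\lambda/2),\qquad 0\le\lambda\le2\pi. \tag{5}$$

For any $s$, consider the sweep $(s-u,s+u)$, with $u$ decreasing from $\pi$ to $0$. Along it, $h\le2\sin u/\mu-2u$. The right side has maximum $w$, attained only at $u=\varphi$. The height of the sweep is at least $w$, so (5) is an equality for $\lambda=2\varphi$ and every $s$.

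Suppose that (5) is an equality for some $\lambda\in(0,\pi)$ and every $s$. For $0<\delta<\lambda$, apply (F2) to the shore points with parameters

$$s,\quad s+\delta,\quad s+\lambda,\quad s+\lambda+\delta .$$

Their two diagonals have the same lengths as on the unit circle, and their four sides are no longer than on the circle. On the circle, Ptolemy's inequality is an equality. All four sides must therefore have their circular lengths, and equality in (5) extends to every gap in $(0,2\lambda)$. Starting from $\lambda=2\varphi$ and repeating, we obtain equality for every pair of shore points.

Three distinct points of a circle satisfy the strict triangle inequality. Hence a geodesic between two shore points meets no third shore point, and so it is a straight segment. Thus $d$ agrees with Euclidean distance on the shore, and the shore is a unit circle. ∎

**Lemma 3.** *The speed $\mu_{\rm crit}$ is not exceptional.*

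*Proof.* Let $\varphi=\cos^{-1}\mu_{\rm crit}$. By (1),

$$\ell:=\pi+\varphi=\tan\varphi\approx4.4934. \tag{6}$$

If (4) vanished for some $j\ge2$, then $z=\exp(\mathrm i\varphi)$ would be a root of a nonzero integer polynomial. Both $\ell=\tan\varphi$ and $\exp(\mathrm i\ell)=-z$ would then be algebraic. This contradicts the Hermite-Lindemann theorem, by which the exponential of a nonzero algebraic number is transcendental [15]. ∎

### 3.4 Guarding Strategy for $M$

Following [8], let $\Gamma_{j,\varepsilon}$ be the convex lake with shore $X(\alpha)$ given by

$$X'(\alpha)=\rho(\alpha)e(\alpha),\qquad\rho(\alpha)=1+\varepsilon\cos j\alpha,\qquad X(0)=(0,-1),$$

where $j\ge2$ and $0\le\varepsilon<1$. The arc length is $S(\alpha)=\alpha+(\varepsilon/j)\sin j\alpha$, so the shore has length $2\pi$. The lake is a disk only when $\varepsilon=0$.

**Proposition 2.** *Let $\mu\ge\mu_{\rm crit}$. Suppose either that $\varepsilon=0$, or that $\hat k_j=0$ and $\varepsilon$ is sufficiently small. Then $V(\Gamma_{j,\varepsilon},\mu)\le\theta_T(\mu)$.*

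*Proof.* Consider the chord from $X(\alpha-\varphi)$ to $X(\alpha+\varphi)$. Its component normal to $e(\alpha)$ is $\int_{-\varphi}^{\varphi}\rho(\alpha+u)\sin u\,du$, which vanishes by (4). The chord therefore has direction $e(\alpha)$, and its length $\Lambda$ satisfies

$$\frac\Lambda\mu-\big(S(\alpha+\varphi)-S(\alpha-\varphi)\big)=\int_{-\varphi}^{\varphi}\rho(\alpha+u)k(u)\,du=2\pi-2\theta_T. \tag{7}$$

Let $P(\alpha)$ be the distance of the chord's line from the origin. As $\varepsilon\to0$, $P\to\mu$ in $C^2$. For small $\varepsilon$ we thus have $P+P''>0$, and these lines are the tangents of a smooth, strictly convex body $K$ in the interior of the lake. Let $Z(\alpha)$ be the point of tangency.

Every point $x$ of the lake outside the interior of $K$ has two representations

$$x=Z(\alpha_-)-p_-e(\alpha_-)=Z(\alpha_+)+p_+e(\alpha_+),\qquad p_\pm\ge0,\quad 0\le\alpha_--\alpha_+<\pi .$$

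The pair $(\alpha_-,\alpha_+)$ is unique up to a common shift by a multiple of $2\pi$. Locally, it is smooth outside $K$ and continuous up to $\partial K$. Define

$$F_\pm(x)=S(\alpha_\pm\pm\varphi)+\frac1\mu\big\langle x-X(\alpha_\pm\pm\varphi),\ e(\alpha_\pm)\big\rangle .$$

These functions have four properties.

1. We have $\nabla F_\pm=e(\alpha_\pm)/\mu$. Indeed, the partial derivative of the right side with respect to $\alpha_\pm$ is $\rho-\rho\cos\varphi/\mu+\langle x-X,e'\rangle/\mu$. It vanishes because $\cos\varphi=\mu$ and $x$ lies on the chord.
2. At a shore point $X(\beta)$, we have $\alpha_\pm=\beta\mp\varphi$, and so $F_-=F_+=S(\beta)$.
3. On $\partial K$, we have $\alpha_-=\alpha_+$, and (7) gives $F_--F_+=2\pi-2\theta_T$.
4. We have $F_-\ge F_+$. To see this, move from $x$ to the shore in the direction $e(\alpha_+)$. By property 1, $F_--F_+$ does not increase along the way, and by property 2 it ends at zero.

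For $x\notin K$, let $W(x)$ be the set of shore points with arc-length parameter in

$$[F_+(x)-\theta_T,\ F_-(x)+\theta_T].$$

For $x\in K$, let $W(x)$ be the whole shore. These sets are well defined and nonempty, and the two definitions agree on $\partial K$ by property 3. Apply property 1 along the parts of a segment that lie outside $K$. This shows that every point of $W(x)$ is within shore distance $|x-y|/\mu$ of $W(y)$.

Start $L$ in $K$ and fix $\delta>0$. At each time $i\delta$, let $M$ run to a nearest point of $W(x(i\delta))$. By induction he arrives within time $\delta$, so he is always within $2\delta$ of $W(x(t))$. By property 2, the payoff is at most $\theta_T+2\delta$. Since $\delta$ is arbitrary, the result follows. ∎

### 3.5 Full Solution

**Theorem 1.** *Let $\mu_{\rm crit}\le\mu<1$ and $\varphi=\cos^{-1}\mu$. Every planar lake with shore length $2\pi$ satisfies*

$$V(\Omega,\mu)\ \ge\ \pi-\sqrt{\frac1{\mu^2}-1}+\cos^{-1}\mu,$$

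*and the disk attains equality. A noncircular lake attaining equality exists if and only if $\tan j\varphi=j\tan\varphi$ for some integer $j\ge2$.*

*Proof.* The right side is $\theta_T(\mu)$, so the inequality follows from Proposition 1 and Lemma 1. Proposition 2 gives equality for the disk and, at an exceptional speed, for the noncircular lakes $\Gamma_{j,\varepsilon}$ with small $\varepsilon>0$. At any other speed, Lemma 2 and Proposition 1 make the inequality strict for every noncircular lake. ∎

**Theorem 2.** *The critical speed ratio of every planar lake is at least $1/\mu_{\rm crit}=4.6033\ldots$, with equality if and only if the lake is a disk.*

*Proof.* For the disk, Theorem 1 gives $V=0$ at $\mu_{\rm crit}$ and $V>0$ at all larger speeds. For any other lake, Lemmas 2 and 3 give a sweep of height less than $2\pi$ at $\mu=\mu_{\rm crit}$. The height of a fixed sweep is continuous in $\mu$, so it remains below $2\pi$ at some $\mu<\mu_{\rm crit}$. By Proposition 1, $V>0$ at that speed. ∎

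*Remark 3.* The bound $V\ge\pi-\frac12G(\alpha)$ is easy to evaluate for a given convex lake. For the square, take $e(\alpha)$ at angle $\varphi>\pi/4$ to a side. Then $G(\alpha)=\frac\pi2(\tan\varphi-1)$, so the critical ratio is at least $\sqrt{26}\approx5.10$. The exact ratio is about $5.789$ [1], so this bound need not be the value for an individual lake.

## 4 Lakes in Higher Dimensions

Now let $\Omega$ be a convex body in $\mathbb R^n$, $n\ge3$. $M$ moves on its boundary, and the payoff is distance measured on the boundary. The quantities $V$ and $\mu_c$ are defined as before. No normalization is needed, since $\mu_c$ is invariant under scaling.

**Lemma 4.** *The unit ball $B^n$ satisfies $\mu_c(B^n)\le\mu_{\rm crit}$.*

*Proof.* $L$ plays the strategy of Proposition 1 in a disk against a virtual opponent. Suppose that, at a sampling time, a linear isometry $\mathbb R^2\to\mathbb R^n$ carries the two virtual positions to the actual ones. This can be arranged initially. She follows the image of her planned motion, ending the period at a point $x'$.

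During the period, the angle between $M$ and the fixed vector $x'$ changes by at most $\Delta$. The virtual opponent can produce the same final angle by moving at most $\Delta$ on the circle. If $x'=0$, he need not move. A suitable isometry therefore exists at the next sampling time as well. The two games have the same payoff, so $V(B^n,\mu)\ge\theta_T(\mu)$. ∎

### 4.1 The Flattened Ball

Choose a smooth function $g_0:\mathbb S^{n-1}\to[0,1]$ that equals $1$ on the equator $\{u_n=0\}$ and vanishes where $|u_n|\ge1/20$. Put $g=g_0^2$ and

$$\Omega_\varepsilon=\{ru:\ u\in\mathbb S^{n-1},\ 0\le r\le1-\varepsilon g(u)\}.$$

For small $\varepsilon>0$ this body is smooth and strictly convex, and it tends smoothly to the ball as $\varepsilon\to0$. The flattened band shortens $M$'s route whenever he crosses it. He will arrange that, in the only close chase, $L$ reaches the shore outside the band.

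Let $c_0$ be the minimum of the integral of $g$ over half great circles. Every closed half great circle meets the equator, so $c_0>0$. For the rest of this section, fix $\mu=\mu_\varepsilon>\mu_{\rm crit}$ by

$$\theta_T(\mu)=c_0\varepsilon/4. \tag{8}$$

Write $L$'s position as $ru$ with $|u|=1$. Let $m\in\mathbb S^{n-1}$ now denote the direction of $M$, and put $\theta=\angle(m,u)$.

Since $|\nabla g|^2\le Cg$, we have $(1-\varepsilon g)^2+\varepsilon^2|\nabla g|^2\le1-\varepsilon g$ for small $\varepsilon$. Also, $(1+y/2)^2(1-y)\le1$ for $y\ge0$. Hence $M$ may move in any direction at angular speed up to

$$\omega=1+\tfrac12\varepsilon g(m).$$

Define

$$H(z)=\sqrt{z^2-1}-\cos^{-1}(1/z),\qquad R_\mu(r)=H(1/\mu)-H(r/\mu).$$

Then $H'(z)=\sqrt{1-z^{-2}}\in[0,1]$ and $H(1/\mu)=\pi-\theta_T(\mu)$. For a path of speed at most $\mu$ with $r>\mu$, write

$$\dot r=\mu v_1,\qquad|\dot u|=\mu v_2/r,\qquad\chi=\cos^{-1}(\mu/r).$$

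Since $v_1^2+v_2^2\le1$, we have almost everywhere

$$\sigma:=1-|\dot u|+\frac{d}{dt}R_\mu(r)=1-v_1\sin\chi-v_2\cos\chi\ \ge\ \tfrac12(v_1-\sin\chi)^2+\tfrac12(v_2-\cos\chi)^2. \tag{9}$$

Thus $\sigma$ measures what $L$ loses by departing from the classical heading.

### 4.2 Guarding Strategy for $M$

Put $r_0=\mu+\varepsilon^{3/4}$ and $r_1=\mu+2\varepsilon^{3/4}$, and start $L$ at the center. An *excursion* begins when $r$ reaches $r_1$ and ends when $r$ next falls to $r_0$. Only finitely many excursions occur in bounded time. $M$ rests between them.

During an excursion, *pursuit* means moving $m$ along the shortest arc toward $u$ at angular speed $\omega$, and keeping $m=u$ once they coincide. While $\theta>0$, pursuit gives $\dot\theta\le|\dot u|-\omega<0$. It is therefore well defined whenever it starts with $\theta<\pi$.

Let $\varrho=r/(1-\varepsilon g(u))$. The point $\varrho u$ moves in the unit ball at speed at most $\nu=(1+C_1\varepsilon)\mu$, where $C_1$ depends only on $g$. For small $\varepsilon$, we have $\varrho\ge r_0>\nu$ during excursions. Say that $M$ is *in position* if $\theta\le R_\nu(\varrho)$.

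**Lemma 5.** *If $M$ is in position, pursuit prevents a positive payoff for the rest of the excursion. If he is not in position, then $\theta-R_\mu(r)\ge-C_2\varepsilon$, where $C_2$ depends only on $g$.*

*Proof.* If he is in position, then $\theta\le H(1/\nu)<\pi$, so he can pursue. Apply (9) to the path $\varrho u$ with speed bound $\nu$. It shows that $\theta-R_\nu(\varrho)$ does not increase while $\theta>0$. He therefore stays in position. On the shore $\varrho=1$, which forces $\theta=0$.

The second statement follows from

$$|R_\nu(\varrho)-R_\mu(r)|\le|1/\nu-1/\mu|+|\varrho/\nu-r/\mu|\le C_2\varepsilon.\qquad∎$$

The next lemma is the only place where $n\ge3$ is needed. Recall $\ell$ from (6).

**Lemma 6.** *For every unit vector $m_0$, there is a unit vector $\xi\perp m_0$ such that the last coordinates of both points $m_0\cos\ell\pm\xi\sin\ell$ have absolute value at least $1/10$.*

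*Proof.* We have $|\cos\ell|=\mu_{\rm crit}\in(0.2,0.22)$ and $|\sin\ell|>0.97$. Let $z$ be the last coordinate of $m_0$. If $|z|\ge1/2$, take $\xi$ perpendicular to both $m_0$ and the last coordinate axis. If $|z|<1/2$, take $\xi$ pointing toward a pole, so that its last coordinate is $\sqrt{1-z^2}>0.86$. In each case the bound follows. ∎

$M$'s strategy in an excursion is as follows, with time measured from its beginning.

1. Put $m_0=m(0)$. Choose $\xi$ by Lemma 6, with its sign such that $\langle\xi,u(0)\rangle\ge0$.
2. Follow $m(t)=m_0\cos t+\xi\sin t$ until $t=1/2$ or until he is in position, whichever comes first.
3. Pursue for the rest of the excursion.

In step 2, put $\Theta=\angle(m,\xi)+\angle(\xi,u)$. Then $\theta\le\Theta$, $\Theta(0)\le\pi$, and $\dot\Theta\le|\dot u|-1<0$. Thus $\theta<\pi$ if step 2 lasts until $t=1/2$, and the strategy is well defined and nonanticipative.

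**Proposition 3.** *For all sufficiently small $\varepsilon>0$, $V(\Omega_\varepsilon,\mu_\varepsilon)=0$.*

*Proof.* By Lemma 5, it suffices to show that $M$ is in position by the time $L$ first reaches the shore in any excursion. Suppose instead that, for a sequence $\varepsilon\to0$, she reaches the shore at time $T$ of an excursion and he is not in position at any time in $[0,T]$.

*Step 1: the available slack is $O(\varepsilon)$.* Put $\Theta=\theta$ for $t>1/2$, so that $\Theta$ can only jump downward at $t=1/2$. By (8) and the estimate $H(z)=O((z-1)^{3/2})$,

$$\Theta(0)-R_\mu(r_1)\le\theta_T(\mu)+H(r_1/\mu)=\frac{c_0\varepsilon}4+O(\varepsilon^{9/8}).$$

Integrate the bounds on $\dot\Theta$ and use Lemma 5. For $0\le t\le T$, this gives

$$-C_2\varepsilon\le\theta-R_\mu(r)\le\Theta-R_\mu(r)\le\frac{c_0\varepsilon}4+O(\varepsilon^{9/8})-\int_0^t\sigma-\frac\varepsilon2\int_{1/2}^{\max\{t,1/2\}}g(m). \tag{10}$$

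In particular, $\int_0^T\sigma=O(\varepsilon)$, and both $\theta$ and $\Theta$ equal $R_\mu(r)+O(\varepsilon)$.

*Step 2: the radial motion tends to the classical one.* Let $p=\sqrt{r^2-\mu^2}$, so that $\dot p=\mu v_1/\sin\chi$. During the excursion, $\sin^2\chi\ge1-\mu/r\ge\varepsilon^{3/4}$. By (9) and the Cauchy-Schwarz inequality,

$$|p(t)-p(0)-\mu t|\le\varepsilon^{-3/8}\int_0^t\sqrt{2\sigma}=O\big(\varepsilon^{1/8}\sqrt t\big).$$

Since $p\le1$, the times $T$ are bounded. Since $p(0)\to0$, we have $p(t)=\mu t+o(1)$ uniformly. Finally, $r(T)\to1$, so $T\to\ell$ by (6).

It follows that $\cos\chi\to(1+t^2)^{-1/2}$ and

$$\theta(t)\to\pi-H\big(\sqrt{1+t^2}\big)=\pi-t+\tan^{-1}t \tag{11}$$

uniformly. Moreover, (9) gives $|\dot u|=v_2\cos\chi\to1/(1+t^2)$ in $L^1$.

*Step 3: the limiting chase follows the great circle chosen by $M$.* Extend $m$ and $u$ as constants beyond $T$. Pass to a subsequence along which $\xi$ converges and both paths converge uniformly. In this step the symbols denote the limits. They satisfy (11) and $|\dot u|\le1/(1+t^2)$.

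At $t=1/2$, Step 1 gives $\angle(m,u)=\angle(m,\xi)+\angle(\xi,u)$. So $\xi$ lies on the shortest arc from $m$ to $u$, and $u(1/2)$ lies in the plane spanned by $m_0$ and $\xi$.

For $1/2\le t<\ell$, (11) gives $0<\theta<\pi$. The pursuit law therefore passes to the limit, and $m$ moves toward $u$ at unit speed. Since $\dot\theta=-1+1/(1+t^2)$, the component of $\dot u$ directly away from $m$ is $1/(1+t^2)$. By the bound on $|\dot u|$, there is no other component.

Thus $\dot m$ and $\dot u$ are linear combinations of $m$ and $u$ with locally bounded coefficients. By uniqueness for linear differential equations, both points remain in the same plane. Consequently

$$m(t)=m_0\cos t+\xi\sin t\quad(0\le t\le\ell),\qquad u(\ell)=m(\ell).$$

*Step 4: the band helps only $M$.* By Lemma 6, the last coordinate of the limiting shore point has absolute value at least $1/10$. For small $\varepsilon$ in the subsequence, we therefore have $g(u(T))=0$. This gives $r(T)=1$ and $R_\mu(r(T))=0$.

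On the other hand, $\ell-1/2>\pi$, so $\int_{1/2}^Tg(m)\ge c_0-o(1)$. At $t=T$, inequality (10) now yields

$$0\le\theta(T)\le\Big(\frac{c_0}4-\frac{c_0}2+o(1)\Big)\varepsilon<0,$$

a contradiction. ∎

**Theorem 3.** *Let $n\ge3$. There is a constant $\kappa>0$ such that, for all sufficiently small $\varepsilon>0$,*

$$\mu_c(\Omega_\varepsilon)\ge\mu_{\rm crit}+\kappa\varepsilon>\mu_c(B^n).$$

*In particular, the ball is not a local minimizer of the critical speed ratio among smooth convex bodies, even in the $C^\infty$ topology.*

*Proof.* Proposition 3 gives $\mu_c(\Omega_\varepsilon)\ge\mu_\varepsilon$. For $\mu\ge\mu_{\rm crit}$, we have $\theta_T'(\mu)=H'(1/\mu)/\mu^2\le\mu_{\rm crit}^{-2}$. Hence (8) gives $\mu_\varepsilon\ge\mu_{\rm crit}+c_0\mu_{\rm crit}^2\varepsilon/4$. The strict inequality follows from Lemma 4. ∎

## 5 Conclusion

The classical Lady in the Lake solution describes the worst case for $L$ over all planar lakes. A sweeping strategy, which uses only sampled positions of $M$, secures the classical separation to any desired accuracy on every rectifiable shore. The disk alone can be guarded at the speed ratio $4.6033\ldots$, and other lakes match its terminal separation exactly at the speeds given by Gutkin's equation. In higher dimensions $M$ can choose the plane of the final chase, and this makes a slightly flattened ball easier to guard than the round one. The best shape in $\mathbb R^n$, and the least speed ratio with which some convex body there can be guarded, are not determined here.
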